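# $n+1$ Contingencies per Stage Replace Feedback: An Exact Open-Loop Characterization of Pure Feedback Values in Smooth Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum dynamic game, a feedback Nash equilibrium (FBNE) with smooth policies satisfies the open-loop first-order conditions. Optimal policies can be discontinuous, however, and then every solution of those conditions can have the wrong cost. We recover the feedback value exactly from a single finite-dimensional open-loop game. The setting is a finite horizon, an $n$-dimensional state, continuously differentiable dynamics and costs, compact polytopic control sets, and no state constraints. The costs may be nonconvex-nonconcave. In the open-loop game, each agent commits in advance to $n+1$ weighted candidate controls at every node of a scenario tree. We prove that (i) if a global pure FBNE exists, its value is the only first-order equilibrium cost of this game that is robust, meaning that every payoff perturbation of size $\delta$ leaves such a cost within $\delta$ of it; (ii) consequently, every rule that selects a first-order equilibrium cost continuously over all payoffs returns the feedback value, and such rules exist; (iii) $n+1$ cannot be replaced by $n$; and (iv) for bounded, Lipschitz-in-state differential games satisfying Isaacs' condition, $(n+1)^{O(1/\varepsilon^2)}$ scenarios give accuracy $\varepsilon$, while $2^{\Omega(1/\varepsilon^2)}$ can be necessary when time variation and control dimension are unrestricted. The characterization is not an efficient algorithm.

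## I. Introduction

A dynamic game is specified only once we say what the agents observe. Under the open-loop pattern they commit to all their controls at the outset, and equilibria solve a finite-dimensional system of Karush–Kuhn–Tucker (KKT) conditions. Under the feedback pattern they see the state, and equilibria are defined by a recursion over functions on the state space. Gupta, Allen, Fridovich-Keil and Topcu [1] showed that, in zero-sum games, a local feedback Nash equilibrium (FBNE) with differentiable policies satisfies the open-loop KKT conditions. This suggests that the feedback problem might be posed entirely in open-loop terms.

There are two obstacles. Suppose that the minimizer picks $u\in[-1,1]$, the maximizer then picks $v\in[-1,1]$, and the cost is $(u-v)^2$. The feedback value is $1$, but every open-loop KKT point has $u=v$ and cost $0$. So the right answer can be *missing*.

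Now let the maximizer commit to two candidates and a weight, so that the cost becomes
$$q(u-v)^2+(1-q)(u-v')^2 .$$
The point $(u,v,v',q)=(0,1,-1,\tfrac12)$ is a KKT point of cost $1$, but those of cost $0$ remain. So the right answer must also be *recognized*.

**Contributions.** These obstacles lead to the following question: *Is there a finite open-loop game whose equilibria determine the feedback value, by a criterion that refers to neither policies nor time?* We answer it for games with $C^1$ data, compact polytopic control sets and no state constraints.

1. If a global pure FBNE exists, its value is the unique *robust* KKT cost of an open-loop game with $n+1$ candidates per agent and node. Every continuous selection of KKT costs returns it. It is attained at a KKT point whose scenarios of positive probability are FBNE trajectories. Without a pure FBNE, the robust costs converge to the mixed feedback value as the number of candidates grows.
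2. The number $n+1$ is optimal, and the worst-case number of scenarios over $K$ stages is $(n+1)^{\Theta(K)}$. The reduction also shows that selecting KKT costs continuously is hard for every level of the polynomial hierarchy.
3. For bounded differential games that are Lipschitz in the state and satisfy Isaacs' condition, $(n+1)^{O(1/\varepsilon^2)}$ scenarios give the value to accuracy $\varepsilon$ on all sufficiently fine time grids. The exponent $2$ is optimal when no modulus of continuity in time and no bound on the control dimension is prescribed.

## II. Related Existing Results

Classical comparisons of the two patterns assume that an open-loop saddle point exists [2, Ch. 6]. The nonlinear results of [1] are local and differentiate the policies. Kunisch and Schröder [3] obtain locally defined feedback saddle points from open-loop ones in a regular regime. None of these results covers the example above.

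The closest selection results come from symplectic topology. A min-max critical value of the action defines the *variational solution* of a Hamilton–Jacobi equation [4], [5]. For nonconvex Hamiltonians it can differ from the viscosity solution, which is the feedback value. Wei [6] and Roos [7] recover the viscosity solution as a limit, by restarting the selection at every state on finer and finer time grids. That is again a recursion over functions. Here the selection is applied once, and in discrete time it is exact.

Averaged first-order conditions are also known. They involve $n+1$ active points in static minimax problems [8], and random characteristics in nonconvex Hamilton–Jacobi equations [9], [10]. They do not identify which of their solutions has the right cost. Scenario trees are standard in robust control and contingency planning [11], [12].

Several tools below are borrowed:

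- Lemma 1 adapts Rabinowitz's saddle point theorem [13], and Lemma 2 is a standard argument for action selectors [5]. Selection by payoff perturbations is in the spirit of [14].
- The shifted grids in Lemma 4 go back to Kolmogorov and Ostrand [15]. Weighted candidates form a fiberwise join, which Schwarz [16] used to construct sections and Basu and Zell [17] used to encode alternating quantifiers in Betti numbers.
- The weakness of continuous strategies, and the extremal shift used in Section V, are treated by Krasovskii and Subbotin [18].
- The lower bound in Section V draws on martingale representations of game values [19], bounds on martingale variation [20], and max-min representations of Hamiltonians [21].

## III. Preliminaries

Write $[K]=\{1,\dots,K\}$. The state follows $x_{t+1}=f_t(x_t,u_t,v_t)\in\mathbb R^n$ for $t\in[K]$, from a fixed $x_1$. Agent 1 chooses $u_t\in\mathcal U_t$ to minimize, and agent 2 chooses $v_t\in\mathcal V_t$ to maximize,
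$$J=\sum_{t=1}^K\ell_t(x_t,u_t,v_t)+\ell_{K+1}(x_{K+1}).$$
The functions $f_t,\ell_t$ are $C^1$. The control sets are nonempty compact convex polytopes, for example boxes. Let $X_t$ be the compact set of states reachable at stage $t$.

### A. Open-Loop Zero-Sum Games

An open-loop game consists of compact convex polytopes $\mathcal U,\mathcal V$ and a $C^1$ function $G(u,v)$ on the ambient space. Put $z=(u,v)$ and $F_G=(\nabla_uG,-\nabla_vG)$. A point $z\in\mathcal U\times\mathcal V$ is a *KKT point* if
$$F_G(z)\cdot(\tilde z-z)\ge0\qquad\text{for all }\tilde z\in\mathcal U\times\mathcal V. \tag{1}$$
For $G=J$, these are the open-loop first-order conditions of [1] with the states eliminated. Let $\operatorname{crit}(G)$ be the compact set of costs of KKT points, and let $\|G\|=\max_{\mathcal U\times\mathcal V}|G|$.

**Definition 1.** A number $c$ is a *robust cost* of $G$ if, for every $C^1$ function $\tilde G$, some $\tilde c\in\operatorname{crit}(\tilde G)$ satisfies
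$$|\tilde c-c|\le\|\tilde G-G\|.$$
A *continuous rule* assigns to every $C^1$ function $G$ a number $R(G)\in\operatorname{crit}(G)$, continuously under uniform convergence of $G$ and $\nabla G$ on $\mathcal U\times\mathcal V$.

Taking $\tilde G=G$ shows that a robust cost is the cost of a KKT point. Perturbations of all sizes are allowed, so the notion is global. If $G$ has a global saddle point, its cost is the only robust cost, by Lemmas 1 and 3 below.

### B. Feedback Zero-Sum Games

Let $O\subseteq[K]$ be a set of observation times with $1\in O$. For $t\in O$, let $t'$ be the next element of $O\cup\{K+1\}$. Put $V^+_{K+1}=\ell_{K+1}$ and
$$V_t^+(x_t)=\min_{u_{t:t'-1}}\ \max_{v_{t:t'-1}}\Big[\sum_{s=t}^{t'-1}\ell_s(x_s,u_s,v_s)+V^+_{t'}(x_{t'})\Big]. \tag{2}$$
Define $V_t^-$ in the same way with the order of min and max exchanged. These functions are continuous. Write $V^\pm(O)=V_1^\pm(x_1)$ and $V^\pm=V^\pm([K])$.

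Feedback is the case $O=[K]$. A global pure *FBNE* exists when $V_t^+=V_t^-=:V_t$ on $X_t$ for all $t$. Its policies select saddle points of the stage games $\ell_t+V_{t+1}\circ f_t$, and its value is $V=V_1(x_1)$. The policies need not be continuous. A FBNE always exists if the agents take turns, that is, if one control set at each stage is a single point.

In every game, the *mixed feedback value* is $W_1(x_1)$. Here $W_{K+1}=\ell_{K+1}$, and $W_t(x)$ is the value in mixed strategies of the stage game $\ell_t+W_{t+1}\circ f_t$ at $x$.

### C. Contingency Games

A *tree* has one node at stage 1. Each node $\nu$ at stage $t\le K$ carries positive integers $b^1_\nu,b^2_\nu$. Its children are $(\nu,i,j)$ for $i\in[b_\nu^1]$ and $j\in[b_\nu^2]$. The nodes at stage $K+1$ are the *scenarios*.

A *plan* $\mathbf u$ of agent 1 lists, for every $t\le K$ and every stage-$t$ node $\nu$, candidates $u_{\nu,i}\in\mathcal U_t$ and a probability vector $(p_{\nu,i})_i$. A plan $\mathbf v$ of agent 2 similarly lists $v_{\nu,j}$ and $(q_{\nu,j})_j$. The root has state $x_1$ and probability $1$, and
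$$x_{(\nu,i,j)}=f_t(x_\nu,u_{\nu,i},v_{\nu,j}),\qquad P(\nu,i,j)=P(\nu)\,p_{\nu,i}\,q_{\nu,j}.$$
The *contingency game* has payoff
$$\hat J(\mathbf u,\mathbf v)=\sum_{\text{scenarios }\omega}P(\omega)\,J(\text{controls along }\omega). \tag{3}$$
This is an open-loop game in the sense of Section III-A. Both plans are fixed at the outset, and no entry of one plan reacts to a change in the other. With a single scenario, $\hat J=J$.

A tree *branches on $O$* if both agents have at least $n+1$ candidates at every node of every stage $t\in O$. An agent is exempt at stage $t$ if its control sets at stages $t,\dots,t'-1$ are single points.

**Remark 1.** We use KKT points because a FBNE trajectory need not be a local open-loop saddle point. Let $x_2=v_1$, $x_3=x_2+u_2$ and
$$J=u_1^2-v_1^2+u_2^2-v_2^2+2x_3^2 .$$
Then $V_2(x)=2x^2/3$, and the first stage game is $u_1^2-v_1^2/3$. So zero is a FBNE trajectory satisfying the feedback second-order sufficient conditions. Yet $\partial^2J/\partial v_1^2=2>0$. The second-order assertions of [1, Theorem 1] therefore fail as stated. Their proof drops a linearized equality constraint because its multiplier vanishes. We use no result of [1], and Corollary 1 gives a valid substitute.

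## IV. Main Results

**Theorem 1.** Consider a game as in Section III and a tree that branches on $[K]$.

1. The contingency game has a robust cost, and all its robust costs lie in $[V^-,V^+]$. If a FBNE exists, then $V$ is the only robust cost, and $R(\hat J)=V$ for every continuous rule $R$.
2. If a FBNE exists, then $\hat J$ has a KKT point of cost $V$ at which every scenario of positive probability is a FBNE trajectory.
3. Whether or not a FBNE exists, all robust costs converge to the mixed feedback value as the smallest of the numbers $b_\nu^1,b_\nu^2$ tends to infinity.
4. Parts 1 and 2 fail if $n+1$ is replaced by $n$. Moreover, for all $n\ge1$ and $K\ge2$ there is a game with a FBNE such that every tree with $V\in\operatorname{crit}(\hat J)$, branching on $[K]$ or not, has at least $(n+1)^{\lfloor K/2\rfloor}$ scenarios.

The proof has two halves. Lemmas 1–3 show that robust costs exist and respect every guarantee obtainable by a *continuous* response. Lemmas 4 and 5 show that $n+1$ candidates make a discontinuous policy continuous at arbitrarily small loss.

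**Lemma 1.** There is a rule with $R_0(G)\in\operatorname{crit}(G)$ and $|R_0(G)-R_0(\tilde G)|\le\|G-\tilde G\|$ for all $G,\tilde G$. In particular, continuous rules and robust costs exist.

*Proof.* Let $\mathcal V\subset\mathbb R^d$. Let $\Gamma$ be the set of continuous maps $\gamma=(\gamma^1,\gamma^2):\mathbb R^d\to\mathcal U\times\mathbb R^d$ for which $\gamma^2(y)-y$ is bounded. The set
$$S_\gamma=\gamma(\mathbb R^d)\cap(\mathcal U\times\mathcal V)$$
is compact. It is nonempty because, for $v\in\mathcal V$, the bounded map $y\mapsto y-\gamma^2(y)+v$ has a fixed point by Brouwer's theorem. Define
$$R_0(G)=\inf_{\gamma\in\Gamma}\ \max_{S_\gamma}G .$$
The Lipschitz bound is immediate.

Suppose that $c=R_0(G)\notin\operatorname{crit}(G)$. For some $\delta>0$, the compact set $B=\{z\in\mathcal U\times\mathcal V:|G(z)-c|\le\delta\}$ contains no KKT point. Cover $B$ by finitely many open balls such that, on the $k$th ball, $F_G(z)\cdot(\tilde z_k-z)<0$ for a fixed $\tilde z_k=(\tilde u_k,\tilde v_k)\in\mathcal U\times\mathcal V$. Take smooth $\chi_k\ge0$ supported in these balls, with $\sum_k\chi_k>0$ on $B$, and put
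$$Y(z)=\sum_k\chi_k(z)\,(\tilde u_k-u,\ v-\tilde v_k).$$
Then $\nabla G\cdot Y\le0$ everywhere, and $\nabla G\cdot Y\le-\kappa$ on $B$ for some $\kappa>0$.

Let $\Phi_s$ be the flow of $Y$. By convexity, it preserves the condition $u\in\mathcal U$ forward in time and the condition $v\in\mathcal V$ backward in time. Choose $\gamma$ with $\max_{S_\gamma}G\le c+\delta$, and choose $s>2\delta/\kappa$. Since $Y$ is bounded, $\Phi_s\circ\gamma\in\Gamma$.

If $\Phi_s(\gamma(y))\in\mathcal U\times\mathcal V$, then the whole orbit segment from $\gamma(y)$ lies in $\mathcal U\times\mathcal V$. It starts with $G\le c+\delta$ and cannot remain in $B$ for time $s$, so it ends with $G<c-\delta$. This contradicts the definition of $c$. ∎

**Lemma 2.** Every continuous rule returns a robust cost.

*Proof.* It suffices to prove $|R(G_1)-R(G_0)|\le\|G_1-G_0\|$. By density, we may assume that $G_0$ and $G_1$ are polynomials. Put $G_s=(1-s)G_0+sG_1$. The set
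$$E=\{(s,c):s\in[0,1],\ c\in\operatorname{crit}(G_s)\}$$
is semialgebraic.

We use two standard facts [22]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ on each cell of some finite cylindrical decomposition, which can be chosen compatible with finitely many given semialgebraic sets.

Thus we can choose a KKT point $z(s,c)$ of $G_s$ with cost $c$, and decompose $E$ so that on each cell $z$ is $C^1$ and stays in the relative interior of one face of $\mathcal U\times\mathcal V$. By (1), $\nabla G_s(z)$ is orthogonal to that face. Differentiating $c=G_s(z(s,c))$ along a cell gives
$$dc=(G_1-G_0)(z)\,ds .$$
Hence no cell contains a vertical segment. After removing finitely many points from $[0,1]$, the set $E$ over each remaining interval consists of finitely many disjoint graphs, with slopes bounded in absolute value by $\|G_1-G_0\|$. The continuous function $s\mapsto R(G_s)$ follows one graph on each interval, which proves the bound. ∎

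**Lemma 3.** Let $\alpha:\mathcal V\to\mathcal U$ and $\beta:\mathcal U\to\mathcal V$ be continuous. Every robust cost $c$ of $G$ satisfies
$$\min_{u}G(u,\beta(u))\le c\le\max_vG(\alpha(v),v).$$

*Proof.* Let $a$ be the right-hand side, and fix $\varepsilon>0$. Extend $\alpha$ by projecting onto $\mathcal V$, and mollify. This gives a smooth $\mathcal U$-valued map $\bar\alpha$ with $G(\bar\alpha(v),v)\le a+\varepsilon/2$ on $\mathcal V$. Since $G$ is Lipschitz on $\mathcal U\times\mathcal V$, for large $M$ the function
$$H(u,v)=a+\varepsilon+M|u-\bar\alpha(v)|^2$$
satisfies $H\ge G$ there. Testing (1) for $H$ with $\tilde z=(\bar\alpha(v),v)$ forces $u=\bar\alpha(v)$. So every KKT point of $H$ has cost $a+\varepsilon$.

Put $\delta=\|H-G\|/2$ and $\tilde G=H-\delta$. Then $\|\tilde G-G\|\le\delta$, and the only KKT cost of $\tilde G$ is $a+\varepsilon-\delta$. Robustness gives $c\le a+\varepsilon$. The lower bound is symmetric. ∎

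**Lemma 4.** Let $X\subset\mathbb R^n$ be compact, let $A$ be a compact convex polytope, and let $Q:X\times A\to\mathbb R$ be continuous. For every $\varepsilon>0$ there are continuous maps $a_1,\dots,a_{n+1}:X\to A$ and a continuous probability vector $(w_i(x))_{i\in[n+1]}$ such that
$$w_i(x)>0\ \Longrightarrow\ Q(x,a_i(x))\le\min_{a\in A}Q(x,a)+\varepsilon .$$

*Proof.* Choose $r>0$ so that $|Q(x,a)-Q(x',a)|\le\varepsilon/2$ whenever $|x-x'|_\infty\le r$. For $i\in[n+1]$, consider the cubical grid of side $r$ shifted by $\frac{ir}{n+1}(1,\dots,1)$. Let $d_i(x)$ be the distance from $x$ to the walls of this grid, and put $\theta=r/(4n+4)$.

In each coordinate direction, $x$ is at distance less than $2\theta$ from the walls of at most one grid. There are $n$ directions and $n+1$ grids, so $\max_id_i(x)\ge2\theta$. We may therefore define
$$w_i(x)=\frac{(d_i(x)-\theta)_+}{\sum_j(d_j(x)-\theta)_+}.$$

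Fix $a_0\in A$. For each open grid cube $C$ meeting $X$, choose $x_C\in C\cap X$ and a minimizer $a_C$ of $Q(x_C,\cdot)$. For $x$ in a cube $C$ of grid $i$, put
$$a_i(x)=a_0+\min\{1,d_i(x)/\theta\}\,(a_C-a_0).$$
On the walls, put $a_i(x)=a_0$. These maps are continuous. If $w_i(x)>0$, then $a_i(x)=a_C$, which is $\varepsilon$-optimal at $x$ by the choice of $r$. ∎

In words, a candidate moves between distant optimizers only while its weight is zero.

**Lemma 5.** Suppose that the tree branches on $O$, and let $\varepsilon>0$. There is a continuous map $\alpha$ from plans of agent 2 to plans of agent 1 with the following property. Along every scenario of positive probability under $(\alpha(\mathbf v),\mathbf v)$, agent 1's controls are $\varepsilon$-optimal in (2) at every $t\in O$. Hence
$$\hat J(\alpha(\mathbf v),\mathbf v)\le V^+(O)+K\varepsilon. \tag{4}$$
The symmetric statement holds for a map $\beta$ of agent 2. All robust costs of $\hat J$ lie in $[V^-(O),V^+(O)]$.

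*Proof.* For $t\in O$, apply Lemma 4 with $X=X_t$, with $A=\mathcal U_t\times\dots\times\mathcal U_{t'-1}$, and with $Q$ the inner maximum in (2).

Given $\mathbf v$, build $\alpha(\mathbf v)$ forward from the root. At a node $\nu$ of stage $t\in O$, the state $x_\nu$ is already determined. Give label $i\le n+1$ the weight $w_i(x_\nu)$ and the control sequence $a_i(x_\nu)$. Surplus labels receive weight zero and the sequence $a_1(x_\nu)$.

The sequence assigned to label $i$ supplies $u_{\nu,i}$. It also supplies all of agent 1's candidates at the nodes of stages $t+1,\dots,t'-1$ reached through that label. At those nodes, use uniform weights. An exempt agent uses its only controls and uniform weights.

By induction on the stage, all states, candidates and weights depend continuously on $\mathbf v$. A scenario of positive probability uses only labels of positive weight. Along it,
$$\sum_{s=t}^{t'-1}\ell_s+V^+_{t'}(x_{t'})\le V_t^+(x_t)+\varepsilon\qquad(t\in O).$$
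Summing over $t$ and averaging over scenarios gives (4). The last assertion follows from Lemma 3 as $\varepsilon\to0$. ∎

*Proof of Theorem 1.* Part 1 follows from Lemmas 1, 2 and 5 with $O=[K]$.

*Part 2.* Let $F=F_{\hat J}$, and let $\phi(z)$ be the Euclidean projection of $z-F(z)$ onto the set of pairs of plans. The KKT points are the fixed points of $\phi$, and
$$F(z)\cdot(\phi(z)-z)\le-|\phi(z)-z|^2.$$
Take $\alpha,\beta$ from Lemma 5 with $\varepsilon<1$, and put $\eta=\sqrt\varepsilon$. For $z=(\mathbf u,\mathbf v)$, write $(\mathbf u',\mathbf v')=z+\eta(\phi(z)-z)$. By Brouwer's theorem, some $z=z_\varepsilon$ satisfies
$$\mathbf u=\alpha(\mathbf v'),\qquad\mathbf v=\beta(\mathbf u').$$
Then $\hat J(\mathbf u,\mathbf v')\le V+K\varepsilon$ and $\hat J(\mathbf u',\mathbf v)\ge V-K\varepsilon$. Since $\nabla\hat J$ is uniformly continuous on the set of plans,
$$-2K\varepsilon\le\hat J(\mathbf u',\mathbf v)-\hat J(\mathbf u,\mathbf v')\le-\eta|\phi(z)-z|^2+o(\eta).$$
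Thus any limit point $z^*$ of $z_\varepsilon$ as $\varepsilon\to0$ is a KKT point of cost $V$.

Along the convergent subsequence, $(\mathbf u,\mathbf v')$ and $(\mathbf u',\mathbf v)$ also tend to $z^*$. A scenario of positive probability at $z^*$ eventually has positive probability under both pairs. By Lemma 5 and continuity, at each of its stages agent 1's control is minimax and agent 2's control is maximin. These controls form saddle points of the stage games, so the scenario is a FBNE trajectory.

*Part 3.* The functions $W_t$ and $Z_t=\ell_t+W_{t+1}\circ f_t$ are continuous. Fix $\varepsilon>0$. For a sufficiently fine finite set $E_t\subset\mathcal U_t$, define, on probability vectors $\mu$ over $E_t$,
$$Q(x,\mu)=\max_{v\in\mathcal V_t}\sum_{u\in E_t}\mu(u)Z_t(x,u,v).$$
By uniform continuity, $\min_\mu Q(x,\mu)\le W_t(x)+\varepsilon$ on $X_t$. Since $Q$ is convex in $\mu$, Lemma 4 gives a continuous map $\mu_t=\sum_iw_ia_i$ with $Q(x,\mu_t(x))\le W_t(x)+2\varepsilon$.

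Once each stage-$t$ node has at least $|E_t|$ candidates, agent 1 can place them on $E_t$ with weights $\mu_t(x_\nu)$, giving surplus candidates weight zero. This is a continuous response, and
$$\sum_{i,j}p_{\nu,i}\,q_{\nu,j}\,Z_t(x_\nu,u_{\nu,i},v_{\nu,j})\le W_t(x_\nu)+2\varepsilon .$$
Hence $\hat J\le W_1(x_1)+2K\varepsilon$ under this response. Lemma 3 and the symmetric argument finish the proof.

*Part 4.* Let $\Sigma\subset\mathbb R^n$ be a regular simplex centered at $0$ with vertices on the unit sphere. Play $\lfloor K/2\rfloor$ rounds of two stages, followed by an idle stage if $K$ is odd. In each round, agent 1 first moves the state to a point $u\in\Sigma$. Agent 2 then picks $v\in\Sigma$, at cost $|u-v|^2$. The average of $|u-v|^2$ over the vertices is $1+|u|^2$, and $u=0$ guarantees $1$. Thus $V=\lfloor K/2\rfloor$.

Take a KKT point on any tree, and a candidate $u_{\nu,i}$ that is used with positive probability at the start of a round. Write $\mathbb E$ for expectation conditional on $(\nu,i)$. By (1), this candidate minimizes the convex function $\mathbb E|u-v|^2$, so it equals $\mathbb Ev$. The conditional cost of the round is therefore
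$$\mathbb E|v|^2-|\mathbb Ev|^2\le1 .$$
Equality requires $v$ to be supported on the vertices with mean zero, which needs all $n+1$ vertices. So a KKT point of cost $V$ multiplies the number of nodes of positive probability by at least $n+1$ in each round.

Finally, if the moving agent always has $n$ candidates and the idle agent has one, then $v$ takes at most $n$ values given $(\nu,i)$. In that case no KKT point has cost $V$. ∎

We record two consequences. The first concerns the original game, without branching.

**Corollary 1.**

1. Suppose that a FBNE exists. For any continuous feedback policies, with or without memory, the worst-case cost of agent 1's policy exceeds the worst-case payoff of agent 2's policy by at least $\operatorname{dist}(V,\operatorname{crit}(J))$.
2. Let $z^*$ be the control trajectory of a local FBNE whose policies are continuous near the equilibrium states. Here *local* means that each agent's control sequence is locally optimal against the other's policy. Then there are arbitrarily small box neighborhoods of $z^*$, relative to the control sets, on which $J(z^*)$ is the only robust cost of $J$.

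*Proof.* The policies induce response maps $\alpha,\beta$ whose stage-$t$ components depend only on the opponent's earlier controls.

For part 1, let $c$ be a robust cost of $J$. Then $\max_vJ(\alpha(v),v)$ is at least $V$ by (2), and at least $c$ by Lemma 3. Similarly, $\min_uJ(u,\beta(u))\le\min\{V,c\}$. The difference is at least $|V-c|$.

For part 2, choose box radii $r_K\ge\dots\ge r_1>0$ in that order. Take $r_K$ small enough for continuity and local optimality to hold. Take $r_{t-1}$ so small that earlier deviations of size at most $r_{t-1}$ move $\alpha_t$ and $\beta_t$ by at most $r_t$. Then $\alpha$ and $\beta$ map the restricted control sets into each other. Both bounds in Lemma 3 equal $J(z^*)$, and a robust cost exists by Lemma 1. ∎

The second consequence qualifies the view that open-loop problems are easier. Finding some approximate KKT point is in PPAD [23]. Selecting the cost continuously inherits the difficulty of feedback.

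**Corollary 2.** Fix an odd $k$. It is $\Sigma_k^p$-hard to approximate within $1/3$ a robust cost of a polynomial of degree at most $k+3$ on a product of boxes and simplices, even when that cost is unique.

*Proof.* Deciding a formula $\exists y_1\forall y_2\cdots\exists y_k\,\varphi$, with $\varphi$ in 3-CNF on $n$ variables, is $\Sigma_k^p$-complete [24]. Let the agents choose the blocks $y_t$ in turn from unit cubes, with agent 1 existential. The state stores their choices.

The terminal cost is the polynomial of degree at most three that sums, over clauses, the product of the negated literals. It counts violated clauses at Boolean points. On the cube it is $\Lambda$-Lipschitz in the $\ell^1$ norm, where $\Lambda$ is three times the number of clauses. Charge the moving agent $2\Lambda\sum_ry_{t,r}(1-y_{t,r})$.

Since $2y(1-y)\ge\min\{y,1-y\}$, backward induction shows that rounding to a nearest vertex never hurts the mover, and that each $V_t$ is $\Lambda$-Lipschitz. Hence $V=0$ if the formula is true, and $V\ge1$ otherwise. Give the mover $n+1$ candidates and the idle agent one. Then $\hat J$ has $(n+1)^k$ scenarios, polynomial size and degree at most $k+3$. Apply Theorem 1. ∎

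## V. A Broader Class of Zero-Sum Dynamic Games

The trees of Theorem 1 grow with the number of stages. For differential games, we now show that the size needed depends on the accuracy and does not grow as the time grid is refined.

Consider $\dot x=f(t,x,u,v)$ on $[0,T]$, with a fixed initial state, polytopic control sets, and cost $\int_0^T\ell(t,x,u,v)\,dt+g(x(T))$. We assume:

- $f,\ell,g$ are bounded, uniformly continuous, and $C^1$ in $(x,u,v)$.
- They are $L$-Lipschitz in $x$, and $|f|,|\ell|\le L$.
- Isaacs' condition holds: $\lambda\cdot f+\ell$ has a saddle point in $(u,v)$ for all $(t,x,\lambda)$.

The $K$-step Euler game has step $\tau=T/K$, times $t_k=(k-1)\tau$, dynamics $x+\tau f(t_k,x,u,v)$, stage costs $\tau\ell(t_k,x,u,v)$ and terminal cost $g$. Denote its upper and lower feedback values by $V^\pm_{(K)}$.

We use one classical fact. Under these assumptions the differential game has a value $V^*$, given by the viscosity solution of Isaacs' equation, and $V^\pm_{(K)}\to V^*$ as $K\to\infty$ [21], [25], [26].

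**Theorem 2.**

1. There is a constant $C=C(L,T)$ with the following property. For every such game, every integer $D\ge1$ and all sufficiently large $K$, the Euler game has a tree with $(n+1)^{2D}$ scenarios on which every robust cost is within $C/\sqrt D$ of $V^*$.
2. For every $N\ge2$ there is such a game, with $n=1$, $T=2$ and $L=6$, for which the following holds. For all sufficiently large $K$, every KKT point on every tree with at most $N$ scenarios has cost at most
$$V^*-\frac{1}{4000\sqrt{\log_2N}}.$$
The control dimension and the rate of time variation of this game grow with $N$.

*Proof of part 1.* Below, $C$ denotes constants depending only on $L$ and $T$. For $K\ge D$, divide the stages into $D$ blocks, each of duration at most $H=2T/D$. Let $O$ consist of their first stages. Give both agents $n+1$ candidates at stages in $O$, and one elsewhere. By Lemma 5, symmetry, and the convergence of $V^\pm_{(K)}$, it suffices to prove
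$$V^+(O)\le V^+_{(K)}+C/\sqrt D. \tag{5}$$

Agent 1 runs a virtual copy of the Euler game, in which it uses minimizers of the full feedback recursion (2). The virtual cost is thus at most $V^+_{(K)}$. At the start of a block, let $x,x'$ be the real and virtual states, and let $c,c'$ be the accumulated costs. Put
$$e=(x-x',\,(c-c')_+).$$
For each stage $k$ in the block, choose a saddle point $(u_k,v_k')$ of
$$(u,v)\mapsto e\cdot(f,\ell)(t_k,x,u,v).$$
One exists by Isaacs' condition, using a limit if the last component of $e$ is zero. Agent 1 plays $u_k$ in the real game and assigns $v_k'$ to its virtual opponent. Whatever the remaining controls $v_k,u_k'$ are,
$$e\cdot(f,\ell)(t_k,x,u_k,v_k)\le e\cdot(f,\ell)(t_k,x,u_k',v_k').$$

During the block, the real state stays within $LH$ of $x$, and the virtual state stays within $|e|+LH$ of $x$. As a function of $(x-x',c-c')$, the quantity $|e|^2$ has the $2$-Lipschitz gradient $2e$. Its value at the end of the block therefore satisfies
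$$|e_{\rm end}|^2\le|e|^2+CH|e|(|e|+H)+CH^2\le(1+CH)|e|^2+CH^2 .$$
Initially $e=0$, so after $D$ blocks $|e|\le C/\sqrt D$. The real cost exceeds the virtual cost by at most $(1+L)|e|$.

Agent 1 fixes each block of real controls at the start of that block. Agent 2 can therefore force a cost of at least $V^+(O)$ by answering with maximizers in (2). This proves (5). ∎

*Proof of part 2.* Put $m=128\lceil\sqrt{\log_2N}\rceil$ and $r=m^2/8$.

*The game.* Let $y_i=i/m$ for $|i|\le m$. Let $h$ be the piecewise linear function on $[-1,1]$ with $h(y_i)=(-1)^i/(2m)$. Its slopes are $\pm1$.

Define matrices $A,B$ as follows. For $i\ne j$, the affine function $A_{ij}+yB_{ij}$ agrees with $h$ at $y_i$ and $y_j$. For $i=j$, it is the constant $h(y_i)$. Then $|B_{ij}|\le1$ and $|A_{ij}|\le2$. For every real $\sigma$, the value of the resulting matrix game is
$$\operatorname{val}\big[\sigma(A+yB)\big]=\sigma h(y),\qquad|y|\le1. \tag{6}$$
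Indeed, at $y=y_i$, row $i$ and column $i$ are constant and equal to $\sigma h(y_i)$. The value is $|\sigma|$-Lipschitz in $y$, and this forces (6) between consecutive grid points.

Agent 1 chooses a probability vector $u$ on the grid. Agent 2 chooses a probability vector $v$ and a scalar $\zeta\in[-1,1]$. Put $\sigma(t)=\sin(2\pi rt)$ on $[0,1]$ and $\sigma(t)=0$ afterwards, and put $\rho(t)=2(t-1)_+$. Let $x(0)=0$, $g=0$ and
$$f=\sigma(t)\,u^\top Bv,\qquad\ell=\sigma(t)\,u^\top Av+\rho(t)\,\chi(x)\,\zeta .$$
Here $\chi$ is smooth, $1$-Lipschitz, bounded by $3$, and equal to $x$ on $[-2,2]$. All assumptions hold with $L=6$. Isaacs' condition follows from the minimax theorem.

Write $\sigma_k=\sigma(t_k)$. The state stays in $[-2,2]$, and it stops moving before $\rho$ becomes positive. The Euler cost is therefore
$$J=\sum_k\tau\sigma_k\,u_k^\top(A+\xi B)v_k,\qquad\xi=\sum_k\tau\rho(t_k)\zeta_k. \tag{7}$$
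The sum $\sum_k\tau\rho(t_k)$ is at most $1$ and tends to $1$. In particular, $|\xi|\le1$.

*The feedback value is large.* Let $Y_t$ be a symmetric random walk starting at $0$. It makes steps $\pm1/m$ at the times $j/(2r)$ for $1\le j<2r$, and is absorbed at $\pm1$. The probability of absorption is at most $\mathbb EY_1^2\le2r/m^2=1/4$.

Let agent 2 take $v$ to be the unit mass at $Y_t$, and take $\zeta=Y_t$. Against any feedback policy, $u_k$ is determined by the past of the walk. By (7), the martingale property and the constant columns noted above, the expected cost is
$$\mathbb E\int_0^1\sigma(t)h(Y_t)\,dt+o(1)$$
as $K\to\infty$, uniformly over policies. Without absorption, the integrand equals $|\sigma(t)|/(2m)$. It is always at least $-|\sigma(t)|/(2m)$. Since $\int_0^1|\sigma|=2/\pi$, we obtain
$$V^*\ge\frac1{2\pi m}. \tag{8}$$

*KKT costs on small trees are small.* Fix a KKT point on a tree with at most $N$ scenarios, and draw a scenario according to $P$. Let $M_k$ be the conditional mean of $\xi$ given the node reached after stage $k$. Backward averaging with the weights defines it at every node. Put $d_k=M_k-M_{k-1}$, where $M_0=\mathbb E\xi$.

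At each node, mark a child with the most scenarios below it. Let $I_k$ indicate that step $k$ goes to an unmarked child. Each such step at least halves the number of remaining scenarios, so $\sum_kI_k\le\log_2N$. The increment $d_k$ has conditional mean zero and takes a single value on the marked child, so $\mathbb E|d_k|\le2\mathbb E[|d_k|I_k]$. Also $\mathbb E\sum_kd_k^2\le1$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_k|d_k|\le2\sqrt{\log_2N}. \tag{9}$$

With everything else fixed, $\hat J$ is linear in agent 1's candidates, by (7). Hence (1) implies that no replacement of those candidates lowers the cost. At each stage-$k$ node, replace all of them by an optimal strategy $\tilde u_k$ for the matrix game $\sigma_k(A+M_{k-1}B)$. Conditioning on the node reached after stage $k$, and using (6),
$$\hat J\le\mathbb E\sum_k\tau\sigma_k\,\tilde u_k^\top(A+M_kB)v_k\le\mathbb E\sum_k\tau\big[\sigma_kh(M_{k-1})+|d_k|\big].$$

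Put $s_k=\sum_{l\le k}\tau\sigma_l$. Then $\max_k|s_k|\le1/(\pi r)+o(1)$ and $s_K=o(1)$. Summation by parts gives
$$\sum_k\tau\sigma_kh(M_{k-1})=s_Kh(M_K)-\sum_ks_k\big(h(M_k)-h(M_{k-1})\big).$$
Since $h$ is $1$-Lipschitz, (9) yields
$$\hat J\le\frac{2\sqrt{\log_2N}}{\pi r}+o(1)\le\frac1{8\pi m}+o(1),$$
uniformly over trees and KKT points. By (8), $V^*-\hat J\ge1/(4\pi m)$ for large $K$. The claim follows from $m\le256\sqrt{\log_2N}$. ∎

## VI. Conclusion

The open-loop conditions of a nonconvex zero-sum game can miss the feedback value, and they can admit many other costs. Branching supplies the missing value, and robustness identifies it. For $C^1$ games with compact polytopic control sets and no state constraints, we proved the following.

1. The value of a global pure FBNE is the unique robust KKT cost of an open-loop game with $n+1$ candidates per agent and node. The number $n+1$ is optimal.
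2. Every continuous selection of open-loop KKT costs returns this value. Evaluating such a selection is hard for every level of the polynomial hierarchy.
3. For the differential games of Section V, $(n+1)^{O(1/\varepsilon^2)}$ scenarios give accuracy $\varepsilon$, and $2^{\Omega(1/\varepsilon^2)}$ are needed in the worst case.

A local solver applied to the contingency game may still stop at a KKT point whose cost is not robust. Finding classes of games in which robustness can be certified efficiently remains open.
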